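# On the Complexity of Integer Programming in Scientific Notation

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The problem $Ax=b$, $x\in\mathbb N^n$, is studied for data of the form $\mu 2^e$, with $\mu$ and $e$ written in binary. One equation can be solved in time polynomial in the input length and the largest mantissa. Even if all data are $0$ or $\pm2^e$, two equations are NP-hard, and three equations are PSPACE-hard when the number of unknowns is a sufficiently large constant. The proof shows that a linear system with a bounded number of terms can multiply, on any prescribed finite range, by any exponentially long integer computable in polynomial space.

KEY WORDS AND PHRASES: integer linear programming, floating-point numbers, NP, PSPACE, pseudopolynomial algorithms, fixed dimension

CR CATEGORIES: 5.25, 5.4

## 1. *Introduction*

The *floating-point integer programming problem* is to decide whether an $m\times n$ system

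$$Ax=b,\qquad x\in\mathbb N^n,$$

is solvable, where every entry of $A$ and $b$ is a *float* $\mu2^e$. The integer mantissa $\mu$ and the exponent $e\ge0$ are both given in binary.

When the entries are written out in full, three facts are classical:

(a) The problem is in NP [6, 18].

(b) For fixed $m$ it has a pseudopolynomial algorithm [18], since made faster in [9] and elsewhere.

(c) For fixed $n$ it has a polynomial algorithm [13].

Papadimitriou [18] derives (a) and (b) from one theorem: a solvable system with entries of absolute value at most $a$ has a solution with

$$x_j\le n(ma)^{2m+1},\qquad j=1,\dots,n. \tag{1}$$

Here $a$ measures both the *magnitude* and the *precision* of the data. Floats separate the two. In this note we ask whether a bound on the precision alone is enough and, if not, how many equations it takes to see the difference.

For one equation it is enough. For two, the problem is NP-hard with mantissas $0,\pm1$. For three, it is PSPACE-hard with the same mantissas, *even if $n$ is bounded by an absolute constant*. Thus (a) fails for floats unless NP = PSPACE, and (c) fails unless P = PSPACE. It is even PSPACE-hard to decide whether $2^E$ can be paid in coins whose values have, all together, a bounded number of ones in binary, the positions of the ones being the input.

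The PSPACE-hardness comes from a stronger fact. A bounded number of powers of two can stand in for *any* coefficient computable in polynomial space. This also characterizes the problem: floating-point programs of fixed size, under polynomial-time reductions, express exactly the same languages as ordinary programs of fixed size under polynomial-space reductions.

Data of bounded precision were studied by Orlin, Schulz, and Sengupta [17], who showed that this restriction makes the knapsack problem polynomial. Chistikov, Mansutti, and Starchak [8] proved that integer programming stays in NP when terms $2^x$ are allowed. This covers floats in $b$, but not in $A$. On the side of hardness, divisibility problems for succinctly written integers are NP-hard [19], computing a digit of the output of an arithmetic circuit is #P-hard [1], and unit-cost multiplication and division capture PSPACE [4]. We borrow from this work the device of storing a table in the digits of one integer, but there the number of operations grows with the input. Nguyen and Pak [14] obtained NP-hardness with a bounded number of ordinary coefficients and three alternating quantifiers. Their idea of hiding an instance in the continued fraction of one rational number lies behind our Lemma 2.

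By a *power* we mean a number $2^e$, represented by $e$ in binary. A *system* is a list of linear equations and inequalities in integer unknowns, each side being a sum of *terms* $\pm2^ex_j$ and $\pm2^e$. The systems produced by a construction are *short* if their number of terms is bounded by an absolute constant. Quotient and remainder on division by a constant $Q>0$ are expressed by $z=Qz'+z''$, $0\le z''\le Q-1$. A *multiplier for $C$ with range $U$* is a system whose solutions, projected onto two of the unknowns, form the set

$$\{(x,Cx): x=0,1,\dots,U\}.$$

Our first lemma lets an equation between integers do the work of an equation between polynomials. Only the leading digits are constrained, so the point is that carries create no extra solutions.

LEMMA 1. *Let $P$ be an $r\times k$ matrix and $R$ an $r$-vector over $\mathbb Z[T]$, with coefficients of absolute value at most $a$. Let $\ell,\ell_1,\dots,\ell_k$ be positive integers, and let $\mathcal V$ be the space of all $G\in\mathbb Q[T]^k$ with $\deg G_j<\ell_j$. Assume that multiplication by $P$ is a bijection from $\mathcal V$ onto the $r$-vectors of degree less than $\ell$, and let $G\in\mathcal V$ satisfy $PG=R$. Put $D=\sum\ell_j$, choose integers $\Delta\ge(Da)^D$ and $B\ge1$, and put $X=8B\Delta^3$.*

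(*a*) *The coefficients of $G$ have absolute value at most $\Delta$, and a common denominator at most $\Delta$.*

(*b*) *If integers $\lambda,g_1,\dots,g_k$ satisfy*

$$P(X)g=\lambda R(X),\qquad |\lambda|\le B,\qquad |g_j|\le BX^{\ell_j-1}, \tag{2}$$

*then $g=\lambda G(X)$.*

PROOF. In the monomial bases the bijection is a $D\times D$ integer matrix with entries bounded by $a$. Its determinant $\delta$ satisfies $1\le|\delta|\le\Delta$. By Cramer's rule, the preimage of an integer vector with entries bounded by $h$ has entries in $\delta^{-1}\mathbb Z$, bounded by $h\Delta/a$. This proves (a).

For (b), expand $g$ in base $X$. This gives $g=\Gamma(X)$ with $\Gamma\in\mathcal V$ integral, where the coefficient of $T^{\ell_j-1}$ in $\Gamma_j$ is bounded by $B$ and the others lie in $[0,X)$. The vector $P\Gamma-\lambda R$ vanishes at $X$, so

$$P\Gamma-\lambda R=(T-X)K,$$

with $K$ integral and of degree less than $\ell-1$. The coefficients on the left are bounded by $2DaX$. Comparing coefficients from the constant term upward shows that those of $K$ are bounded by $4Da$.

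Let $F,F'\in\mathcal V$ be the preimages of $K$ and $TK$. Their coefficients are bounded by $4D\Delta\le4\Delta^2$, and

$$\Gamma-\lambda G=F'-XF.$$

If $c$ is the coefficient of $T^{\ell_j-1}$ in $F_j$, it follows that $X|c|\le B+B\Delta+4\Delta^2\le6B\Delta^2$. Thus $|c|<1/\Delta$, and so $c=0$. Hence $TF\in\mathcal V$, and injectivity gives $F'=TF$. Therefore $\Gamma-\lambda G=(T-X)F$, which vanishes at $X$. □

The next lemma hides an entire knapsack problem in a single fraction. Let $0<p<q$ be coprime, with $p$ odd, and let $t_i=ip\bmod 2q$. Define $\eta(t)$ to be $1,0,-1,0$ on the respective intervals

$$I_1=[0,q-p),\quad I_2=[q-p,q),\quad I_3=[q,2q-p),\quad I_4=[2q-p,2q),$$

and put $h_i=\eta(t_0)+\dots+\eta(t_{i-1})$. We think of $h_i$ as the height of a walker, who climbs on $I_1$, descends on $I_3$, and turns around on $I_2$ and $I_4$. Similar walks are studied in [16]. The words in the proof are Christoffel words [3].

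LEMMA 2. *Given integers $a_1,\dots,a_n$ and a power of two $M$, all written out in binary, one can compute in polynomial time $p,q$ as above, and positive integers $d$, $\tau$, and $\alpha_j\equiv a_j\pmod M$, such that $0\le h_i\le d$ for $0\le i<2q$, and*

$$\sum_{\substack{0\le i<2q\\ t_i\in I_2,\ h_i=d}}T^i\;=\;T^\tau\prod_{j=1}^n\bigl(1+T^{2\alpha_j}\bigr).$$

PROOF. Let the letter $\mathsf s$ tell the walker to take one step forward, and let $\mathsf r$ tell him to reverse direction on the spot. Define words

$$u_1=\mathsf s,\quad v_1=\mathsf s^{k_1}\mathsf r,\qquad u_{j+1}=u_jv_jv_j,\quad v_{j+1}=u_{j+1}^{\,k_{j+1}}v_j\quad(1\le j\le n).$$

Every length $|u_j|$ is odd, and hence invertible modulo $M$. We can therefore choose $k_1,\dots,k_n\in[1,M]$ in turn so that $\alpha_j=|v_j|$ is congruent to $a_j$. Let $k_{n+1}=1$ and $d_j=k_1+\dots+k_j$. For a walker who starts at height $0$ facing up, we claim the following.

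(i) The word $u_j$ leaves him at height $1$ facing up, and $v_j$ leaves him at height $d_j$ facing down.

(ii) In both words all turns are made at heights in $[1,d_j]$.

(iii) The *peaks* of $v_j$, that is, its turns at height $d_j$, are entered facing up. Their positions in the word, counted from $0$, have generating polynomial $T^{\tau_j}\prod_{i<j}(1+T^{2\alpha_i})$ for some $\tau_j$.

This is clear for $j=1$, with $\tau_1=k_1$. Assume it for $j$. The three factors of $u_{j+1}=u_jv_jv_j$ make their turns in $[1,d_j]$, $[2,d_j+1]$, and $[1,d_j]$, respectively, and the walker ends at height $1$ facing up. The turns at height $d_j+1$ are the peaks of the first $v_j$.

In $v_{j+1}$ the copies of $u_{j+1}$ start at heights $0,\dots,k_{j+1}-1$, and the final $v_j$ starts at height $k_{j+1}$. This gives (i) and (ii). It also shows that the peaks of $v_{j+1}$ are those of the first and third factors of its suffix $v_jv_jv_j$. These factors begin $2\alpha_j$ letters apart, so (iii) holds with $\tau_{j+1}=\tau_j+|v_{j+1}|-3|v_j|$.

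Put $v=v_{n+1}$, $d=d_{n+1}$, and $\tau=\tau_{n+1}$. Let $q=|v|$, and let $p$ be the number of turns in $v$, which is odd by (i). Since $|v_{j+1}|\le(3M+1)|v_j|$, these numbers have polynomially many digits. They are computed from the recurrences without writing down the words.

It remains to identify this walk with $(h_i)$. For a word $w$ with $q'$ letters and $p'$ turns, put $z(w)=(q',p')$. Call $w$ *straight* if for every $i\le q'$ its prefix of length $i$ has $\lfloor ip'/q'\rfloor$ turns. Suppose that $w,w'$ are straight and $\det(z(w),z(w'))=1$. The triangle $0,z(w),z(ww')$ has area $\frac12$, so it contains no lattice points but its vertices. Hence at each integer abscissa the broken line $0,z(w),z(ww')$ and the segment $0,z(ww')$ have the same integer part, and $ww'$ is straight. The pairs $(w,ww')$ and $(ww',w')$ again have determinant $1$.

All the pairs $(u_j,v_j)$ arise from $(\mathsf s,\mathsf r)$ by these two operations. So $v$ is straight and $\gcd(p,q)=1$. After $i$ letters of $vv$ the walker has therefore made $\lfloor ip/q\rfloor$ turns. He faces up exactly when $t_i<q$, and is about to turn exactly when $t_i\in I_2\cup I_4$. Thus his height is $h_i$. During the first $v$ it stays in $[0,d]$, by (i) and (ii). The second $v$ repeats the first under the reflection $h\mapsto d-h$, so it stays in $[0,d]$ and makes no turn at height $d$. The lemma now follows from (iii). □

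A Boolean circuit $\varphi$ with $s$ inputs *describes* the integer $\sum_{i<2^s}\varphi(i)2^i$.

LEMMA 3. *Given a circuit describing $C$ and a power $U$, one can construct in polynomial time a short multiplier for $C$ with range $U$.*

PROOF. Let $L=2^s$. We begin with the usual reduction to the knapsack problem. Assume that all gates are NAND gates. Take a 0–1 variable for each input, and two for each gate: its value $\epsilon$ and a slack $\bar\epsilon$. For a gate with arguments $\epsilon',\epsilon''$, the equation $\epsilon'+\epsilon''+2\epsilon+\bar\epsilon=3$ forces the correct value and determines the slack. One more equation sets the output to $1$.

All left-hand sides lie in $[0,5]$. Add up the equations with weights $L,8L,8^2L,\dots$, and add on the left the number encoded by the input variables. We obtain nonnegative integers $a_1,\dots,a_n,b$ such that, for $0\le i<L$, the equation $\sum a_j\epsilon_j=b+i$ has exactly $\varphi(i)$ solutions.

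Choose a power of two $M>b+L+\sum a_j$ with polynomially many digits. Let $N_i$ be the number of 0–1 solutions of $\sum a_j\epsilon_j\equiv b+i\pmod M$. Then $N_i\le2^n$, and $N_i=\varphi(i)$ for $i<L$. Apply Lemma 2, and put

$$Y=2^{n+L}U,\qquad Z=UY^{2q}.$$

On the polynomials of degree less than $2q$, consider the linear map

$$S:\ T^t\longmapsto YZ^{\eta(t)}\,T^{(t+p)\bmod 2q}.$$

Since $\gcd(p,2q)=1$ and $\sum_t\eta(t)=0$, we have $S^{2q}=Y^{2q}I$. So $S-I$ is invertible, and the unique solution of $(S-I)F=Y^{2q}-1$ is

$$F=\sum_{i<2q}S^i(1)=\sum_{i<2q}Y^iZ^{h_i}T^{t_i}.$$

Cut an arbitrary polynomial of degree less than $2q$ along the four intervals, writing it as $G_1+T^{q-p}G_2+T^qG_3+T^{2q-p}G_4$ with $(\ell_1,\dots,\ell_4)=(q-p,\,p,\,q-p,\,p)$. Then $Z(S-I)$ becomes multiplication by the row

$$P=\bigl(YZ^2T^p-Z,\ \ YZT^q-ZT^{q-p},\ \ YT^{q+p}-ZT^q,\ \ YZ-ZT^{2q-p}\bigr).$$

Thus Lemma 1 applies with $R=Z(Y^{2q}-1)$, $a=Z^3$, and $D=2q$, and its vector $G$ consists of the four pieces of $F$. Take $\Delta=(2^Da)^D$ and $B=2Z^{d+1}$. Then $X$ is a power, and (2) is a short system.

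Impose (2) with $\lambda=x$ and $0\le x\le U$. The coefficients of $G$ are integers between $0$ and $Y^{2q}Z^d$, so $g=xG(X)$ is a solution. By Lemma 1 it is the only one. Now let $\sigma=(-\tau-2b)\bmod 2M$, and append five divisions:

$$\begin{aligned}
y_1&=g_2\bmod(X-1)&&=x\sum_{t_i\in I_2}Y^iZ^{h_i},\\
y_2&=\lfloor y_1/Z^d\rfloor&&=xY^\tau\prod_j(1+Y^{2\alpha_j}),\\
y_3&=Y^\sigma y_2\bmod(Y^{2M}-1)&&=x\sum_{i<M}N_iY^{2i},\\
y_4&=y_3\bmod Y^{2L}&&=x\sum_{i<L}\varphi(i)Y^{2i},\\
y&=y_4\bmod(Y^2-2)&&=xC.
\end{aligned}$$

We verify the values on the right. Since $x\sum_{i<2q}Y^i<Z$, the number $xG_2(1)$ is less than $Z^{d+1}<X-1$, and grouping its terms by height gives its expansion in base $Z$. With Lemma 2, this proves the first two lines. The third line reduces the exponents of $Y$ modulo $2M$. As $xN_i\le Y\le Y^2-2$, the stated value is less than the modulus, and the $xN_i$ are its digits in base $Y^2$. This also proves the fourth line. The last line replaces $Y^2$ by $2$, and $xC<Y\le Y^2-2$.

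The system is short. Its exponents are obtained from $n,L,M,p,q,d,\sigma$, and $\log_2U$ by a bounded number of additions, subtractions, and multiplications, so they are computable in polynomial time. □

Call $f:\{0,1\}^*\to\mathbb N$ *computable in polynomial space* if a machine with polynomial work space prints $f(w)$ in binary on a write-only tape. The output may be exponentially long.

To pass from circuits to such functions we use a theorem of Cai and Furst [7], which rests on Barrington's [2] (see also [12, Ch. 7]). It states that for every language in PSPACE there are a polynomial $\pi$ and maps $\rho_{w,j}$ of $\{1,\dots,5\}$ into itself, computable from $w$ and $j$ in polynomial time, with the following property. The string $w$ is in the language if and only if the maps $\rho_{w,j}$, applied in the order $j=0,\dots,2^{\pi(|w|)}-1$, take $1$ to $1$.

Our main result can now be stated.

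THEOREM. *There is an absolute constant $c$ with the following property. For every function $f$ computable in polynomial space there is a polynomial-time algorithm which, given $w$ and a power $U$, constructs a multiplier for $f(w)$ with range $U$ and at most $c$ terms.*

PROOF. *Step 1: a product of matrices.* Choose $s\ge1$, polynomial in $|w|$, with $f(w)<2^{2^s}$. The pairs $(w,i)$ such that digit $i$ of $f(w)$ is $1$ form a language in PSPACE. We write $i$ with exactly $s$ digits and apply the theorem of Cai and Furst.

Let $\mathbf e_1,\dots,\mathbf e_6$ be the unit vectors of $\mathbb Z^6$. Represent a map $\rho$ by the matrix that sends $\mathbf e_k$ to $\mathbf e_{\rho(k)}$ for $k\le5$ and fixes $\mathbf e_6$. For $i=2^s-1,\dots,0$ in turn, apply the matrices belonging to $(w,i)$, followed by the matrix

$$\mathbf e_1\mapsto\mathbf e_1+\mathbf e_6,\qquad \mathbf e_2,\dots,\mathbf e_5\mapsto\mathbf e_1,\qquad\mathbf e_6\mapsto2\mathbf e_6.$$

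Starting from $\mathbf e_1$, each such round appends digit $i$ to the sixth coordinate and restores the first five. Numbering all the matrices in reverse order, we have

$$\Pi_0\Pi_1\cdots\Pi_{N-2}\,\mathbf e_1=\mathbf e_1+f(w)\mathbf e_6. \tag{3}$$

Here $N$ has polynomially many digits, and $N-1$ is even, being a multiple of $2^s$. Each $\Pi_j$ is computable in polynomial time, has entries in $\{0,1,2\}$, and has norm at most $2$. Throughout, the norm of a matrix is its largest absolute column sum.

*Step 2: an equation between polynomials.* We embed (3) in a block Hankel system, using quadratic exponents as in Bluestein's transform [5]. (Hankel systems are used for lower bounds on arithmetic circuits in [10].) Put $H_{2i}=I$, $H_{2i+1}=\Pi_i$, $Z=8^{N+2}U$, and

$$H(T)=\sum_{k=0}^{2N-2}Z^{k(k-1)/2}H_kT^k,\qquad P=\bigl(H\ \big|\ I\ \big|\ T^{2N-1}I\bigr),\qquad R=Z^{(N-1)^2}T^{2N-2}\mathbf e_1.$$

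Take $\ell_j=N$ for the first six columns of $P$, $\ell_j=N-1$ for the other twelve, and $\ell=3N-2$. The last twelve components of $G$ contribute arbitrary coefficients to $PG$, each in exactly one way, in the degrees $0,\dots,N-2$ and $2N-1,\dots,3N-3$. So we need only examine the $N$ middle degrees.

Write the first six components of $G$ as $\sum_{j<N}Z^{j-j^2}\gamma_jT^{N-1-j}$, with $\gamma_j\in\mathbb Q^6$. We have

$$\tfrac12(i+j)(i+j-1)+j-j^2=i^2-\tfrac12(j-i)(j-i-1).$$

Hence, for $0\le i<N$, the coefficient of $T^{N-1+i}$ in $PG$ is

$$Z^{i^2}\sum_{j<N}Z^{-(j-i)(j-i-1)/2}H_{i+j}\gamma_j.$$

The exponent inside the sum is $0$ for $j=i$ and $j=i+1$, and at most $-1$ otherwise. After division by $Z^{i^2}$, the middle equations of $PG=R$ therefore read

$$(J+J')\gamma=(0,\dots,0,\mathbf e_1).$$

Here $J$ has blocks $I$ on the diagonal, $\Pi_i$ in position $(i,i+1)$, and zeros elsewhere, while $\|J'\|\le2N/Z$.

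The inverse of $J$ is block upper triangular, with $(-1)^{j-i}\Pi_i\cdots\Pi_{j-1}$ in position $(i,j)$. So $\|J^{-1}\|\le2^N$ and $\|J^{-1}\|\|J'\|\le\frac12$. Consequently $J+J'$ is invertible, and

$$\|(J+J')^{-1}-J^{-1}\|\le2\|J^{-1}\|^2\|J'\|\le\frac1{16U}.$$

Thus Lemma 1 applies, with $a=Z^{2N^2}$ and $D=6(3N-2)$. By (3), the coefficient of $T^{N-1}$ in $G_6$, which is the sixth coordinate of $\gamma_0$, is within $1/(16U)$ of $f(w)$.

*Step 3: rounding.* Take the powers $\Delta=(2^Da)^D$, $W=16\Delta^2$, $B=4UW\Delta$, and $X=8B\Delta^3$. Consider (2) together with

$$0\le x\le U,\qquad Wx\le\lambda\le Wx+\Delta,\qquad |g_6-WX^{N-1}y|\le\tfrac14WX^{N-1}. \tag{4}$$

For each $x$ in $[0,U]$, some permitted $\lambda$ is a multiple of the common denominator in Lemma 1(a). Then $g=\lambda G(X)$ is integral. It satisfies (2), because $\lambda\le2UW$ and $|G_j(X)|\le2\Delta X^{\ell_j-1}$. Conversely, by Lemma 1(b), every solution of (2) has $g=\lambda G(X)$.

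Put $\theta=G_6(X)/X^{N-1}$. Then $|\theta|\le2\Delta$ and $|\theta-f(w)|\le1/(16U)+2\Delta/X\le1/(8U)$. Hence

$$\Bigl|\frac{g_6}{WX^{N-1}}-xf(w)\Bigr|\le x\,|\theta-f(w)|+\frac{\lambda-Wx}{W}\,|\theta|\le\frac18+\frac18.$$

So $y=xf(w)$ is the one integer that satisfies the last condition of (4). We have obtained a multiplier for $f(w)$.

*Step 4: shortening.* The only coefficients in (2) and (4) with unboundedly many terms are the 36 entries of $H(X)$. Each has the form $\sum_k c_kZ^{k(k-1)/2}X^k$, with $c_k\in\{0,1,2\}$ computable in polynomial time. The exponents of the powers $Z^{k(k-1)/2}X^k$ increase by at least $2$ at each step, so there are no carries. Any given binary digit can therefore be found in polynomial time, by binary search for $k$. Hence circuits describing these entries can be constructed in polynomial time.

For $j\le6$ write $g_j=g_j^+-g_j^-$. Replace each product $H(X)_{ij}\,g_j^\pm$ by the output of a multiplier from Lemma 3 with range $BX^{N-1}$. This takes 72 short systems, so the total number of terms is bounded independently of $f$, $w$, and $U$. □

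COROLLARY 1. *For a sufficiently large constant $c'$, it is PSPACE-hard to decide whether a system with at most $c'$ terms is solvable.*

PROOF. Apply the theorem to the characteristic function of a PSPACE-complete language, with $U=1$, and add the equations $x=1$ and $y=1$. □

To reduce the number of equations to three we need a normal form. Ordinary aggregation would leave several terms in each coefficient and on the right-hand side, so a little more work is required.

LEMMA 4. *Given a system with $t$ terms, one can construct in polynomial time each of the following, solvable in nonnegative integers if and only if the given system is solvable:*

(*a*) *one equation whose right-hand side is a power, and whose coefficients are positive and have $O(t)$ binary ones in all;*

(*b*) *three equations in $O(t)$ unknowns, with all data of the form $0$ or $\pm2^e$.*

PROOF. Write each unknown as a difference, introduce slacks, and multiply all constant terms by a new unknown that is required to equal $1$. The system becomes $Ax=\mathbf e_1$, $x\in\mathbb N^n$, with $m$ equations and $O(t)$ terms. Let $a$ be a power no smaller than the sum of the absolute values of all terms of $A$. By (1), we can compute a power $U$ such that, if there is a solution, there is one with $\sum x_j\le U$.

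Put $W=8aU$, $Q=W^m+1$, and $K=W^{3m}/(4U)$. Obtain $c_j$ from $\sum_iW^{i-1}A_{ij}$ by replacing each negative term $-2^e$ by $W^m2^e$. This does not change its residue modulo $Q$, and $0\le c_j\le aW^{2m-1}\le K$. Consider

$$Qx_0+\sum_{j=1}^n(QK+c_j)x_j=W^{4m}. \tag{5}$$

The coefficients are sums of $O(t)$ powers in all, and $W^{4m}\equiv1\pmod Q$.

If $Ax=\mathbf e_1$ and $\sum x_j\le U$, then the sum in (5) is congruent to $1$ and is at most $(Q+1)KU\le W^{4m}$. So a suitable $x_0\in\mathbb N$ exists. Conversely, (5) implies $\sum_{j\ge1}x_j<4U$, so the components $r_i$ of $Ax-\mathbf e_1$ satisfy $|r_i|\le W/2$. The number $\sum W^{i-1}r_i$ is divisible by $Q$ and smaller than $Q$ in absolute value. It therefore vanishes, and then so does every $r_i$. This proves (a).

For (b), give each binary one of each coefficient in (5) its own unknown $z_i$, numbering those of the same coefficient consecutively. The first equation is $\sum2^{e_i}z_i=2^E$, where $2^E=W^{4m}$. It forces $z_i\le2^E$ for all $i$.

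We must also require $z_i=z_{i+1}$ whenever these belong to the same coefficient. With $V=2^{E+1}$, write $\sum V^i(z_i-z_{i+1})=0$ once for the odd such $i$ and once for the even such $i$. Each unknown occurs at most once in each equation. Since $|z_i-z_{i+1}|<V$, all the differences must vanish. □

Combining this with Corollary 1 gives the results announced at the outset.

COROLLARY 2. *There is a constant $n_0$ for which the following problems are PSPACE-hard, all exponents being given in binary:*

(*a*) *Is $\sum a_jx_j=2^E$ solvable in nonnegative integers, where the positive integers $a_j$ are given as sums of at most $n_0$ powers in all?*

(*b*) *Is $Ax=b$ solvable in $\mathbb N^n$, where $m=3$, $n\le n_0$, and all data are $0$ or $\pm2^e$?*

The theorem also tells us exactly what floats can express. Let $\mathrm{IP}(m,n)$ be the problem of fixed size $m\times n$ with entries written out in binary, and let $\mathrm{FIP}(m,n)$ be the same problem with floats. Reductions are many-one, and a polynomial-space reduction may have exponentially long output.

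COROLLARY 3. *A language reduces in polynomial time to some $\mathrm{FIP}(m,n)$ if and only if it reduces in polynomial space to some $\mathrm{IP}(m',n')$. In that case one may take $m=3$ and all mantissas in $\{0,\pm1\}$.*

PROOF. Floats can be written out in polynomial space, which gives one direction. For the other, let $A(w)x=b(w)$ be the output of a polynomial-space reduction. Its entries have at most exponentially many digits. So (1) provides a power $U$, computable in polynomial time, to which the $x_j$ may be restricted.

The positive and negative parts of each entry are computable in polynomial space. Express each product $A_{ij}(w)x_j$ as the difference of the outputs of two multipliers with range $U$. Express $b_i(w)$ in the same way, with input $1$. The resulting system has $O(m'n')$ terms, and Lemma 4(b) applies. □

Finally, we turn to fewer than three equations. The algorithm in the next lemma is Nijenhuis's shortest-path method [15].

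LEMMA 5. (*a*) *For $m=1$ and arbitrary $n$, floating-point integer programming is in NP, and can be solved in time polynomial in the input length and the largest absolute value of a mantissa.*

(*b*) *For $m=2$ and arbitrary $n$ it is NP-hard, even if all data are $0$ or $\pm2^e$ with $e$ in unary.*

PROOF. (a) The sign of a sum of floats can be found in polynomial time. Expand it into signed powers, merge or cancel pairs with equal exponents until none remain, and inspect the largest term. The residue of a float modulo an ordinary integer is found by repeated squaring.

Discard the zero coefficients, and let $a_1=\mu_12^{e_1}$ have the least exponent. If $2^{e_1}$ does not divide $b$, there is no solution. Otherwise divide the equation by $\pm2^{e_1}$, so that $a_1=|\mu_1|$. If some coefficient is now negative, the nonnegative integer combinations of the coefficients form a group. It then suffices to test whether their greatest common divisor divides $b$, which can be done modulo $a_1$.

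If all coefficients are positive, we need the least sum $\sum_{j\ge2}a_jx_j$ congruent to $b$ modulo $a_1$. The equation is solvable exactly when this sum exists and is at most $b$. The sum is the length of a shortest path in the graph of residues modulo $a_1$, whose arcs add $a_j$ at cost $a_j$. Such a path has fewer than $a_1$ arcs. This gives both the algorithm and a short certificate $x_2,\dots,x_n$.

(b) We reduce from exact cover of $\{0,\dots,r-1\}$, $r=4k$, by 4-element sets $S_1,\dots,S_t$. This problem is NP-complete: in an instance of exact cover of $3k$ elements by triples [11], add $k$ new elements and extend every triple by each of them. By adding disjoint quadruples we may assume that $2^r(k+1)$ is a power $2^E$. With $V=2^{E+3}$, consider

$$z+\sum_j\sum_{i\in S_j}2^ix_{ij}+\sum_j2^ry_j=2^E,\qquad z+\sum_{j=1}^tV^j\Bigl(\sum_{i\in S_j}x_{ij}-4y_j\Bigr)=1.$$

An exact cover gives a 0–1 solution with $z=1$.

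Conversely, the first equation bounds every unknown by $2^E$. So the second splits into $z=1$ and $\sum_ix_{ij}=4y_j$ for all $j$. The first now gives $\sum y_j\le k$, and hence $\sum x_{ij}\le r$. It also shows that the lowest $r$ binary digits of $\sum2^ix_{ij}$ are ones. A sum of at most $r$ powers has this property only if each of $2^0,\dots,2^{r-1}$ occurs exactly once. So the sets with $y_j=1$ form an exact cover. □

We have not tried to make $n_0$ small, and we do not know whether the problem with two equations is in NP. Nor have we proved the problems of Corollary 2 complete for a standard class. They can be solved in exponential time by writing out the data and applying [13], and Corollary 3 ties the remaining gap to an old question. If every $\mathrm{IP}(m,n)$ can be solved in polylogarithmic space, they are PSPACE-complete. If some $\mathrm{IP}(m,n)$ is P-complete under logarithmic-space reductions, then padding makes them EXPTIME-complete for large $n_0$. As far as we know, neither hypothesis has been settled, and the parallel complexity of integer programming is open even in the plane (see [20]).
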